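\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\spn}{sp}

\title{A Continuum of Power Laws for Stealthy Information Manipulation in Finite Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often an information manipulator can misreport the state of a finite Markov decision process over $N$ stages without being detected. The controller has an exact sensor and a stationary policy with positive transition probabilities, and the permitted lies form a strongly connected graph. For every such system, the hardest lie can be told $N^{\gamma+o(1)}$ times in expectation, where $\gamma\in[1/2,1]$ is determined by the moment growth of the further lies needed to cover it up. A sequential audit gives the matching upper bound. If even one lie is forbidden, every exponent in $[1/2,1]$ occurs, also as the growth rate of the controller's loss. Exponents strictly between the square-root law and the linear law occur on open sets of systems with three states. When $\gamma>1/2$, the largest stealthy change in any undiscounted additive objective is either $O(\sqrt N)$ or at least $N^{\gamma-o(1)}$. We prove the matching upper bound for all objectives in three classes of systems, including almost every uncontrolled chain with $\pm1$ lies.
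\end{abstract}

\section{Introduction}
\label{sec:intro}
A decision-maker (DM) who acts on reported data can be steered by whoever writes the reports. Her natural protection is statistical. She knows how the system should evolve, and she can compare the reports with her model. It is therefore important to know how much manipulation survives every such comparison over a long horizon.

Liu and Zhu \cite{LZ} introduced the dynamic information manipulation game (DIMG). In it, an information manipulator (IM) designs the joint law of the observation and the hidden state at each stage, but must preserve the marginal law of the hidden state. They bound the DM's loss by a weighted sum of stagewise distortions. Stealthiness is an assumption in their analysis. They remark that the DM could test her accumulated observations and that the IM could cap his distortion at each stage, but they do not analyze this contest.

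Known results on related problems suggest two possible outcomes. An adversary who can reproduce the nominal law exactly may gain linearly in the horizon $N$ \cite{SCGC}. One who cannot is typically held to order $\sqrt N$ \cite{BGT,FKF,SCG}.

In this paper, we show that the DIMG exhibits every power law between these two, and we identify the quantity that selects the exponent. We consider a finite system with an exact sensor and a stationary policy whose transition probabilities are positive. The IM's lies are restricted to the edges of a strongly connected graph, as when a reading can be changed by at most one unit.

The mechanism is the following. A lie leaves a trace, because the next hidden state is drawn from the true state and not from the reported one. To erase the trace, the IM must lie again. If he cannot move probability directly to where it is needed, he must pass it through intermediate reports. When such a report is rare, it is more likely to be false, and it leaves a larger trace. The cover-up can thus die out on typical histories and explode on rare ones.

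Our analysis has three steps. First, we define the smallest rate $\rho(p)$ at which the $L^p$ norm of a cover-up can grow. Let $p^*$ be the point where $\rho$ crosses $1$, truncated to $[2,\infty]$, and let $\gamma=1-1/p^*$. Theorem~\ref{thm:main} shows that the hardest lie can be told $N^{\gamma+o(1)}$ times. This holds both under a relative entropy budget and against the best sequential audit.

Second, we compute exponents. For strictly positive kernels, $\gamma=1$ when all lies are permitted, while every other strongly connected graph admits all exponents in $[1/2,1]$ (Theorem~\ref{thm:all}). On an open class of systems with ordered states, $\gamma$ is given by a Perron eigenvalue equation.

Third, we turn to undiscounted additive objectives. If $\gamma>1/2$, every objective that escapes the square-root law can be shifted by at least $N^{\gamma-o(1)}$. In three classes of systems, no objective can be shifted by more than $N^{\gamma+o(1)}$ (Theorem~\ref{thm:impact}).

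Section~\ref{sec:related} reviews related work, and Section~\ref{sec:model} presents the model. Section~\ref{sec:analysis} derives the exponent and gives examples. Section~\ref{sec:impact} studies the impact on performance, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:related}
Square-root laws are known for covert communication \cite{BGT} and for imperfect steganography in Markov covers \cite{FKF}. The closest result for Markov decision processes is due to Santi, Chen and G\"und\"uz \cite{SCG}. Under irreducibility and identifiability assumptions, they show that a compromised actuator with a fixed relative entropy budget gains either $\Theta(\sqrt N)$ or $O(1)$. Perfectly covert actuators are characterized in \cite{SCGC}, and stealthy attacks on linear systems are studied in \cite{BPG}. In \cite{SCG,SCGC} the supervisor sees the true state, so a deviation leaves no hidden trace.

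Other exponents arise when the innocent behavior is itself scaled with the horizon \cite{LK}, or when damage is modeled as a power of the divergence \cite{RNT}. Here the system is fixed and finite, the objective is additive, and the exponent comes from the dynamics. We are not aware of an earlier result of this kind.

Restricting each observation to a set of permitted perturbations is the state-adversarial model of \cite{Zhang}. Franzmeyer et al.\ \cite{Illusory} add a relative entropy constraint, in the direction opposite to ours, and learn attacks numerically. Undetectable misreporting of a Markov chain is also central to the sender-receiver games of \cite{RSV}. These works do not study growth exponents.

Our proofs use several classical ideas. The duality between deviations and statistical incentives goes back to \cite{Rochet,Rahman} and is related to causal transport \cite{BBLZ}. That a moment equation governs the extremes of a random linear recursion is Kesten's insight \cite{Kesten}. The rate $\rho(p)$ is a controlled analogue of the $p$-radius of a family of matrices \cite{Jia}. The selection argument in Lemma~\ref{lem:infinite} is in the spirit of Pliss \cite{Pliss}.

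\section{Audited Information Manipulation Game}
\label{sec:model}
We first describe the DM, who now audits her observations, and then the IM.

\subsection{Lower Level Control and Auditing}
The hidden state $Y_n$ and the report $X_n$ take values in $\X=\{1,\dots,k\}$, where $k\ge2$, and $X_0=Y_0=x_0$. The DM follows a stationary policy $A_n=g(X_n)$. The next hidden state has law $Q^Y(\cdot|Y_n,A_n)$. In the absence of the IM, $X_n=Y_n$ for all $n$. The reports then form a Markov chain with transition matrix
\[
T(x,x'):=Q^Y(x'|x,g(x)).
\]
We write $\PP$ and $\E$ for this nominal law and its expectation.

\begin{definition}
(Audit.) An audit of level $\alpha$ is a stopping time $\tau\in\{1,\dots,N,\infty\}$ of the reports such that $\PP(\tau\le N)\le\alpha$.
\end{definition}

\subsection{Upper Level Stealthy Manipulation Problem}
A \emph{lie} is a pair $(y,x)$ with $y\ne x$, meaning that state $y$ is reported as $x$. Let $G$ be the set of permitted lies. The following assumption is in force throughout.

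\begin{assumption}
\label{ass}
The directed graph $(\X,G)$ is strongly connected, and $\kappa:=\min_{x,x'}T(x,x')>0$.
\end{assumption}

Fix $\varepsilon\in(0,1]$, $\delta>0$ and $\alpha\in(0,1)$.

\begin{definition}
(Stealthy Design.) A design $\theta$ chooses the joint law $P_{n+1}$ of $(X_{n+1},Y_{n+1})$ as a function of all past states and reports, subject to three conditions. The $Y$-marginal of $P_{n+1}$ is $Q^Y(\cdot|Y_n,A_n)$, only lies in $G$ have positive probability, and $P_{n+1}(X_{n+1}\ne Y_{n+1})\le\varepsilon$. The design is stealthy if the law $\PP^\theta$ that it induces satisfies
\[
\mathrm{KL}_N(\theta):=\mathrm{KL}\big(\PP^\theta_{X_1,\dots,X_N}\,\big\|\,\PP_{X_1,\dots,X_N}\big)\le\delta .
\]
\end{definition}

The first condition is the stagewise consistency of \cite{LZ}. The third is the hard constraint suggested there, since the probability of a lie equals the total variation distance between $P_{n+1}$ and the true kernel. The second can also be expressed in the model of \cite{LZ}, whose kernel may depend on the report. It suffices to let a forbidden lie lead to a failure state that is nominally impossible. If $\varepsilon<1$, a stealthy design then tells no forbidden lie before the last stage.

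For $E\subset G$, let $L_E(t)$ be the number of stages $1\le n\le\min\{t,N\}$ with $(Y_n,X_n)\in E$. We write $L_e$ when $E=\{e\}$.

\begin{definition}
(Maneuverability and Impact.) The maneuverability under the entropy budget and under auditing is, respectively,
\[
M_N:=\min_{e\in G}\ \sup_{\theta\text{ stealthy}}\E^\theta L_e(N),
\qquad
M_N':=\inf_{\tau}\ \min_{e\in G}\ \sup_{\theta}\E^\theta L_e(\tau).
\]
In $M_N'$, $\tau$ ranges over audits of level $\alpha$ and $\theta$ over all designs. The impact on an objective $r:\X\times\X\to\mathbb R$ is
\[
D_N(r):=\sup_{\theta\text{ stealthy}}\ \E^\theta\sum_{n=1}^Nr(X_n,Y_n)-\E\sum_{n=1}^Nr(X_n,Y_n).
\]
\end{definition}

Thus $M_N$ is the number of times the IM can tell a lie, whichever lie he happens to want. The function $r$ may be the DM's stage cost. It may also be the IM's reward net of the manipulation cost of \cite{LZ}, which is twice the probability of a lie. Unlike \cite{LZ}, we use neither discounting nor a nonlinear utility.

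\section{Analysis of the Audited Game}
\label{sec:analysis}
Section~\ref{sec:cover} constructs the IM's designs, and Section~\ref{sec:cert} constructs the DM's audits by duality. Section~\ref{sec:solution} shows that the two constructions match. Throughout, $c$ and $C$ are positive constants that depend neither on $N$ nor on the design.

\subsection{Manipulator's Cover-Ups}
\label{sec:cover}
Let $\1_y$ be the unit vector at $y$. For a zero-sum vector $d\in\mathbb R^k$, put $|d|:=\frac12\sum_y|d(y)|$. A \emph{flow} is a vector $f\in\mathbb R_+^G$, and its mass is $|f|:=\sum_ef(e)$. Define
\[
v(y,x):=Q^Y(\cdot|y,g(x))-T(x,\cdot),
\]
\[
\partial f:=\sum_{(y,x)\in G}f(y,x)(\1_y-\1_x),\qquad
V_xf:=\sum_{y:(y,x)\in G}f(y,x)\,v(y,x).
\]
The vector $v(y,x)$ is the trace that the lie $(y,x)$ leaves on the next state. We have $v(x,x)=0$, $|v(y,x)|\le1$, $|\partial f|\le|f|$ and $\sum_x|V_xf|\le|f|$. Every zero-sum $d$ is a nonnegative combination of vectors $\1_i-\1_j$ with total weight $|d|$. By strong connectivity, $d=\partial f$ for some flow with $|f|\le k|d|$.

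\begin{definition}
(Cover-Up.) A cover-up of a zero-sum vector $d$ is a family of flows $f=(f_h)$, indexed by the finite words $h$ over $\X$, such that
\begin{equation}
\partial f_\emptyset=d,\qquad \partial f_{hx}=V_xf_h\quad\text{for all $h$ and $x$.}
\label{eq:cover}
\end{equation}
\end{definition}

One should read $f_h(e)$ as the joint probability that the reports so far are $h$ and that the lie $e$ is told next. As with the information states of \cite{LZ}, leaving these quantities unnormalized makes the recursion linear. Any solution of \eqref{eq:cover} on words of bounded length extends to a cover-up.

For $h=x_1\cdots x_n$, let $w(h):=\prod_{i=1}^nT(x_{i-1},x_i)$. Then
\begin{equation}
\kappa\,w(h)w(h')\le w(hh')\le\kappa^{-1}w(h)w(h').
\label{eq:quasi}
\end{equation}
For a family $z=(z_h)$ of flows or of zero-sum vectors and for $1\le p\le\infty$, put
\[
\|z\|_{n,p}:=\Big(\sum_{h\in\X^n}w(h)\big(|z_h|/w(h)\big)^p\Big)^{1/p},
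\]
read as $\max_h|z_h|/w(h)$ when $p=\infty$. We call $z$ \emph{$p$-summable} if $\sum_n\|z\|_{n,p}<\infty$.

To \emph{graft} $z$ at $h$ is to place $z_{h'}$ at $hh'$ for every $h'$. By \eqref{eq:quasi}, grafting preserves $p$-summability. Also by \eqref{eq:quasi}, if at each $h\in\X^n$ we graft a family $z^h$ with $\|z^h\|_{m,p}\le A|d_h|$, then the resulting family $z$ satisfies
\begin{equation}
\|z\|_{n+m,p}\le\kappa^{-1}A\,\|(d_h)\|_{n,p}.
\label{eq:graft}
\end{equation}

Now define
\[
a_n(p):=\sup_{|d|\le1}\ \inf\big\{\|\partial f\|_{n,p}: f\text{ is a cover-up of }d\big\}<\infty .
\]
By \eqref{eq:graft}, the sequence $a_n(p)/\kappa$ is submultiplicative. Hence $\rho(p):=\lim_na_n(p)^{1/n}$ exists, and it is nondecreasing in $p$. The \emph{exponent} of the game is
\begin{equation}
\gamma:=1-\frac1{p^*},\qquad p^*:=\sup\big(\{2\}\cup\{p\in[2,\infty):\rho(p)<1\}\big).
\label{eq:gamma}
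\end{equation}
It does not depend on $\varepsilon$, $\delta$ or $\alpha$.

\begin{lemma}
\label{lem:summable}
If $\rho(p)<1$, there is $K$ such that every zero-sum $d$ has a cover-up with $\sum_h|f_h|\le\sum_n\|f\|_{n,p}\le K|d|$.
\end{lemma}
\noindent{\bf Proof}.
The first inequality holds because $\|f\|_{n,1}\le\|f\|_{n,p}$. Choose $m\ge1$ with $a_m(p)<\kappa/2$. For each vector $\1_i-\1_j$, fix a cover-up with $\|\partial f\|_{m,p}\le\kappa/2$. Nonnegative combinations of these give every $d$ a cover-up with $\|\partial f\|_{m,p}\le\kappa|d|/2$ and $\|f\|_{i,p}\le C|d|$ for $i<m$.

Use this cover-up on words shorter than $m$, and restart the construction at every word of length $m,2m,\dots$. By \eqref{eq:graft}, $\|\partial f\|_{jm,p}\le2^{-j}|d|$, and $\|f\|_{jm+i,p}\le\kappa^{-1}C2^{-j}|d|$ for $i<m$. Summing proves the claim. \qed

\medskip
The next lemma turns a cover-up into a design. The IM launches a small copy of the cover-up at every stage, and he stops lying if their total becomes too large.

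\begin{lemma}
\label{lem:attack}
Let $2\le p\le\infty$ and $\beta\in(0,1)$. Let $f\neq0$ be a $p$-summable cover-up of $0$. Put
\[
\bar f:=\sum_hf_h,\quad K_f:=\kappa^{-1}\sum_n\|f\|_{n,p},\quad \zeta:=\varepsilon\kappa/2,\quad \eta:=\frac{\zeta}{K_f}\Big(\frac\beta N\Big)^{1/p}.
\]
There is a design with $\mathrm{KL}_N(\theta)\le\beta\log(1/\kappa)$, and with $\mathrm{KL}_N(\theta)=0$ if $p=\infty$, such that the following hold.\\
(a) $\E^\theta L_e(\tau)\ge(1-\alpha-\beta)\,\eta Nf_\emptyset(e)$ for every $e\in G$ and every audit $\tau$ of level $\alpha$.\\
(b) $\sum_e|\E^\theta L_e(N)-\eta N\bar f(e)|\le\eta N\big(K_f\sqrt\beta+o(1)\big)$ as $N\to\infty$.
\end{lemma}
\noindent{\bf Proof}.
Define the random flows
\begin{equation}
F_n:=\eta\sum_{j=0}^n\frac{f_{X_{j+1}\cdots X_n}}{\prod_{i=j}^{n-1}T(X_i,X_{i+1})}.
\label{eq:F}
\end{equation}
The term $j=n$ shows that $F_n\ge\eta f_\emptyset$. By \eqref{eq:cover},
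\begin{equation}
\partial F_0=0,\qquad \partial F_{n+1}=\frac{V_{X_{n+1}}F_n}{T(X_n,X_{n+1})}.
\label{eq:Frec}
\end{equation}
By \eqref{eq:quasi} and Minkowski's inequality, $|F_n|$ has $L^p(\PP)$ norm at most $\eta K_f$. Let $\sigma$ be the first $n$ with $|F_n|>\zeta$. Markov's inequality and a union bound give $\PP(\sigma<N)\le\beta$. If $p=\infty$, then $\sigma=\infty$.

The IM always draws $Y_{n+1}$ from the true kernel. If $n<\sigma$ and $Y_{n+1}=y$, he tells the lie $(y,x)$ with probability
\begin{equation}
\frac{F_n(y,x)}{T(X_n,y)+\partial F_n(y)} .
\label{eq:rule}
\end{equation}
Otherwise he reports the truth. The denominator is at least $\kappa/2$, so he lies with probability at most $2\zeta/\kappa=\varepsilon$.

We claim that on $\{n\le\sigma\}$ the law of $Y_{n+1}$ given $X_1,\dots,X_n$ is $T(X_n,\cdot)+\partial F_n$. This is true for $n=0$. Suppose that it is true for $n$ and that $n<\sigma$. By \eqref{eq:rule}, each lie $e$ has conditional probability $F_n(e)$. The conditional law of $X_{n+1}$ is that of $Y_{n+1}$ minus $\partial F_n$, namely $T(X_n,\cdot)$. Given also $X_{n+1}=x$, the lie $(y,x)$ has probability $F_n(y,x)/T(X_n,x)$. Stagewise consistency and \eqref{eq:Frec} now give the claim for $n+1$.

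The reports therefore have their nominal law up to stage $\sigma$. Stage $\sigma+1$ has conditional relative entropy at most $\log(1/\kappa)$. From that stage on the reports are true, so all later transitions are nominal. The chain rule gives the bounds on $\mathrm{KL}_N(\theta)$. Moreover,
\[
\E^\theta L_e(\tau)=\sum_{n<N}\E\big[F_n(e);\,\sigma>n,\ \tau>n\big],
\]
which gives (a). For (b), take $\tau=\infty$. We have $\E F_n/\eta=\sum_{i\le n}\sum_{h\in\X^i}f_h\to\bar f$. For $n<N$, the Cauchy--Schwarz inequality gives $\E[|F_n|;\sigma\le n]\le\eta K_f\sqrt\beta$. \qed

\subsection{Decision-Maker's Certificates}
\label{sec:cert}
In this subsection $1<p<\infty$ and $1/p+1/q=1$. For $\varphi\in\mathbb R^k$, let $\spn\varphi:=\max\varphi-\min\varphi$. The span is dual to the norm $|\cdot|$ on zero-sum vectors.

\begin{definition}
(Certificate.) A certificate is a family of vectors $\varphi_h\in\mathbb R^k$, indexed by words, such that
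\begin{equation}
\varphi_h(y)-\varphi_h(x)\le\langle v(y,x),\varphi_{hx}\rangle\qquad\text{for all $h$ and all }(y,x)\in G.
\label{eq:cert}
\end{equation}
A certificate of depth $n$ is defined only on words of length at most $n$. We put
\[
[\varphi]_{n,q}:=\Big(\sum_{h\in\X^n}w(h)(\spn\varphi_h)^q\Big)^{1/q},
\]
and we call $\varphi$ $q$-summable if $\sum_n[\varphi]_{n,q}<\infty$.
\end{definition}

One should read $\varphi_h(x)$ as a suspicion score for reporting $x$ after $h$. Condition \eqref{eq:cert} says that whatever score a lie saves now, its trace returns at the next stage. For every word $h$, the subfamily $\varphi_{h\bullet}:=(\varphi_{hh'})_{h'}$ is again a certificate.

\begin{lemma}
\label{lem:dual}
For $n\ge1$, $a_n(p)$ is the supremum of $\spn\varphi_\emptyset$ over certificates of depth $n$ with $[\varphi]_{n,q}\le1$. Moreover,
\begin{equation}
\rho(p')\ge(1-\kappa)^{-(1/p-1/p')}\rho(p)\qquad\text{for }p<p'<\infty.
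\label{eq:strict}
\end{equation}
\end{lemma}
\noindent{\bf Proof}.
Let $f$ be a cover-up of $d$. Multiplying \eqref{eq:cert} by $f_h(y,x)$ and summing gives $\langle\partial f_h,\varphi_h\rangle\le\sum_x\langle\partial f_{hx},\varphi_{hx}\rangle$. By iteration and H\"older's inequality, $\langle d,\varphi_\emptyset\rangle\le\|\partial f\|_{n,p}[\varphi]_{n,q}$. Hence
\begin{equation}
\spn\varphi_\emptyset\le a_n(p)\,[\varphi]_{n,q}.
\label{eq:weak}
\end{equation}

Conversely, fix $d$ with $|d|\le1$ and let $a$ be the infimum of $\|\partial f\|_{n,p}$ over its cover-ups. The arrays $(\partial f_h)_{h\in\X^n}$ form a convex set. By separation, there is $(\varphi_h)_{h\in\X^n}$ with $[\varphi]_{n,q}\le1$ and
\[
\sum_{h\in\X^{n-1}}\sum_x\langle V_xf_h,\varphi_{hx}\rangle\ge a
\]
for every cover-up of $d$. Minimizing the left-hand side over the flows at words shorter than $n$ is a feasible and bounded linear program. Attach a multiplier $\varphi_h$ to the equation for $\partial f_h$. In the Lagrangian, the coefficient of $f_h(y,x)$ is the slack in \eqref{eq:cert}, and the constant term is $\langle d,\varphi_\emptyset\rangle$. Linear programming duality thus extends $\varphi$ to a certificate of depth $n$ with $\spn\varphi_\emptyset\ge\langle d,\varphi_\emptyset\rangle\ge a$.

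To prove \eqref{eq:strict}, take a certificate of depth $n$. For each $h$ shorter than $n$, choose a maximizer $x(h)$ of $\varphi_h$. Replace $\varphi$ by zero on all words with a prefix of the form $hx(h)$. The result $\varphi'$ is a certificate with the same root, because the left-hand side of \eqref{eq:cert} is nonpositive for $x=x(h)$. The words of length $n$ that were not replaced have total weight at most $(1-\kappa)^n$. If $q'$ is conjugate to $p'$, H\"older's inequality gives
\[
[\varphi']_{n,q'}\le(1-\kappa)^{n(1/p-1/p')}[\varphi]_{n,q}.
\]
Hence $a_n(p)\le(1-\kappa)^{n(1/p-1/p')}a_n(p')$, and we take $n$th roots. \qed

\medskip
An audit needs one certificate that works at all depths.

\begin{lemma}
\label{lem:infinite}
If $\rho(p)>1$, there is a $q$-summable certificate with $\spn\varphi_\emptyset=1$.
\end{lemma}
\noindent{\bf Proof}.
Fix $1<\lambda<\lambda_1<\lambda_2<\rho(p)$. For large $n$, Lemma~\ref{lem:dual} gives a certificate of depth $n$ whose norms $b_j:=[\varphi]_{j,q}$ satisfy $b_0=1$ and $b_n\le\lambda_2^{-n}$. Summing \eqref{eq:cert} along a simple path from a maximizer to a minimizer of $\varphi_h$ gives $\spn\varphi_h\le\sum_x\spn\varphi_{hx}$. By Jensen's inequality, $b_j\le b_{j+1}/\kappa$.

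Choose $j\le n$ to maximize $\lambda_1^jb_j$. Then
\[
1\le\lambda_1^jb_j\le(\lambda_1/\lambda_2)^n\kappa^{-(n-j)},
\]
so $b_j>0$, and $n-j\to\infty$ as $n\to\infty$. Also $b_{j+i}\le\lambda_1^{-i}b_j$. With $C_0:=\kappa^{-1}\sum_{i\ge0}(\lambda/\lambda_1)^{iq}$, inequality \eqref{eq:quasi} yields
\[
\sum_{h\in\X^j}w(h)\sum_{i=0}^{n-j}\lambda^{iq}[\varphi_{h\bullet}]_{i,q}^q\le C_0\sum_{h\in\X^j}w(h)(\spn\varphi_h)^q .
\]
For some $h$ with $\spn\varphi_h>0$, the inner sum on the left is therefore at most $C_0(\spn\varphi_h)^q$. The certificate $\psi:=\varphi_{h\bullet}/\spn\varphi_h$ has depth $n-j$, its root has span $1$, and $[\psi]_{i,q}\le C_0^{1/q}\lambda^{-i}$.

Adding a constant to any $\psi_{h'}$ does not affect \eqref{eq:cert}, so we may assume that each has minimum $0$. For each fixed word, these vectors are then bounded uniformly in $n$. A diagonal subsequence converges to the required certificate. \qed

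\medskip
We now build the audit. Call an array of flows $(F^x)_{x\in\X}$ \emph{balanced} if $\partial F^x=V_x\big(\sum_{x'}F^{x'}\big)$ for all $x$. We use the inequality of von Bahr and Esseen \cite{vBE}: martingale differences $\Delta_i$ satisfy $\E|\sum_i\Delta_i|^q\le2\sum_i\E|\Delta_i|^q$ for $1\le q\le2$.

\begin{lemma}
\label{lem:audit}
Let $2\le p<\infty$ and $E\subset G$. Suppose that there are $q$-summable certificates $\psi^x$, $x\in\X$, with
\begin{equation}
\langle v(y,x),\psi^x_\emptyset\rangle\ge\1\{(y,x)\in E\}\qquad\text{for all }(y,x)\in G.
\label{eq:launch}
\end{equation}
(a) Some audit of level $\alpha$ satisfies $\E^\theta L_E(\tau)\le CN^{1-1/p}$ for every design.\\
(b) Every stealthy design satisfies $\E^\theta L_E(N)\le CN^{1-1/p}$.\\
(c) If the only balanced array that vanishes on $E$ is zero, then (a) and (b) hold with $L_G$ in place of $L_E$.
\end{lemma}
\noindent{\bf Proof}.
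Let $\xi_{n+1}:=\1_{X_{n+1}}-T(X_n,\cdot)$. The DM computes
\[
\Phi_n:=\sum_{j=1}^n\psi^{X_j}_{X_{j+1}\cdots X_n},\qquad
Z_n:=\sum_{i=0}^{n-1}\langle\xi_{i+1},\Phi_i\rangle,\qquad
W^x_n:=\sum_{i=0}^{n-1}\1\{X_i=x\}\,\xi_{i+1}.
\]
Let $\tau$ be the first $n\le N$ at which $Z_n$, $\spn\Phi_n$ or some $|W^x_n|$ exceeds a threshold $B$.

\emph{False alarms.} Consider the nominal law from any initial state. By \eqref{eq:quasi} and summability, $\spn\Phi_n$ is bounded in $L^q$ uniformly in $n$. The processes $Z$ and $W^x$ are martingales whose increments are bounded in $L^q$. We apply a union bound to $\spn\Phi_n$, and the inequalities of Doob and of von Bahr and Esseen to the martingales. This gives $\PP(\tau\le N)\le C_1N/B^q$ with $C_1\ge1$. We take $B=(C_1N/\alpha)^{1/q}$, which has order $N^{1-1/p}$.

\emph{Lies before the alarm.} Fix any design and any initial pair $(X_0,Y_0)$. Put
\[
\sigma:=\min\{\tau,N\},\qquad \Gamma_n:=\langle v(Y_n,X_n),\Phi_n\rangle,\qquad U_n:=\Phi_{n-1}(Y_n)-\Phi_{n-1}(X_n).
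\]
We have
\[
Z_{n+1}-Z_n+U_{n+1}=\Phi_n(Y_{n+1})-\langle T(X_n,\cdot),\Phi_n\rangle .
\]
By stagewise consistency, the conditional expectation of this quantity given the whole past is $\Gamma_n$. Next, apply \eqref{eq:cert} to the terms $j<n$ of $\Phi_n$ and \eqref{eq:launch} to the term $j=n$. This gives $\Gamma_n-U_n\ge\1\{(Y_n,X_n)\in E\}$ for $n\ge1$, both sides being zero when $X_n=Y_n$. Since $\Gamma_0=0$,
\[
\E^\theta L_E(\sigma-1)\le\E^\theta\sum_{n=1}^{\sigma-1}(\Gamma_n-U_n)=\E^\theta[Z_\sigma+U_\sigma]\le3B .
\]
The last step uses $Z_{\sigma-1}\le B$ and $\spn\Phi_{\sigma-1}\le B$. Thus $\E^\theta L_E(\tau)\le3B+1$, which proves (a).

\emph{The remaining lies.} Let $F^x(e)$ be the expected number of $n<\sigma$ with $X_n=x$ and $(Y_{n+1},X_{n+1})=e$. Let $F:=\sum_xF^x$, so that $F(e)=\E^\theta L_e(\tau)$. Stagewise consistency gives
\[
\partial F^x=\E^\theta\sum_{n=0}^{\sigma-1}\1\{X_n=x\}\,v(Y_n,x)-\E^\theta W^x_\sigma .
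\]
The vector $V_xF$ is the first term with the sum taken over $1\le n\le\sigma$. Hence $|\partial F^x-V_xF|\le B+3$. Now consider the function
\[
\sum_{e\in E}F(e)+\sum_x|\partial F^x-V_xF|
\]
on arrays of flows. It is continuous and positively homogeneous. Under the hypothesis of (c) it vanishes only at zero, so by compactness it is at least $c|F|$. In that case $\E^\theta L_G(\tau)=|F|\le CB$.

\emph{Stealthy designs.} Take $\alpha=1/4$. After each alarm, restart the audit from the current report with the same $B$. Let $J$ be the number of alarms up to stage $N$. By the strong Markov property, $\PP(J\ge j)\le4^{-j}$, so $\E2^J\le2$. The variational inequality for relative entropy gives
\[
(\log2)\,\E^\theta J\le\mathrm{KL}_N(\theta)+\log\E2^J\le\delta+\log2 .
\]
There are at most $J+1$ runs of the audit. The two preceding steps apply to each run, conditionally on the past at its start. Summing over the runs proves (b) and completes (c). \qed

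\subsection{Solution to Stealthy Manipulation}
\label{sec:solution}
We can now state the main result.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, for all $\varepsilon\in(0,1]$, $\delta>0$ and $\alpha\in(0,1)$,
\[
M_N=N^{\gamma+o(1)}\qquad\text{and}\qquad M_N'=N^{\gamma+o(1)},
\]
with $\gamma$ given by \eqref{eq:gamma}. More precisely, each of $M_N$ and $M_N'$ is\\
(a) at least $c\sqrt N$;\\
(b) at least $cN^{1-1/p}$ if $2\le p\le\infty$ and $\rho(p)<1$;\\
(c) at most $CN^{1-1/p}$ if $2\le p<\infty$ and $\rho(p)>1$.
\end{theorem}
\noindent{\bf Proof}.
(a) In state $y$, let the IM tell each permitted lie $(y,x)$ with probability $\eta=c_0/\sqrt N$. Take $c_0$ so small that $k\eta\le\varepsilon$ and $3k\eta/\kappa\le\kappa/2$. Given $X_1,\dots,X_n$, let $T(X_n,\cdot)+d_n$ be the law of $Y_{n+1}$, and let $F_n(e)$ be the probability of the lie $e$. Then $|F_n|\le k\eta$, and $X_{n+1}$ has conditional law $T(X_n,\cdot)+d_n-\partial F_n$.

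If $|d_n|\le2k\eta/\kappa$, both laws have entries at least $\kappa/2$. Bayes' rule then gives $|d_{n+1}|\le2|F_n|/\kappa\le2k\eta/\kappa$. Since $d_0=0$, this bound holds for all $n$, and $F_n(e)\ge\eta\kappa/2$. Bounding relative entropy by the chi-square divergence gives $\mathrm{KL}_N(\theta)\le36k^2c_0^2/\kappa^3$. For small $c_0$ the design is stealthy, and Pinsker's inequality gives $\PP^\theta(\tau\le N)\le(1+\alpha)/2$ for every audit. Hence $\E^\theta L_e(\tau)\ge(1-\alpha)\kappa\eta N/4$.

(b) Every edge of $G$ lies on a cycle. A sum of cycles gives a flow $f_\emptyset$ that is positive on every edge and has $\partial f_\emptyset=0$. At each one-letter word $x$, graft a $p$-summable cover-up of $V_xf_\emptyset$ from Lemma~\ref{lem:summable}. Then apply Lemma~\ref{lem:attack}(a) with $\beta<1-\alpha$ and $\beta\log(1/\kappa)\le\delta$. The bound on $M_N$ is the case $\tau=\infty$.

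(c) Take $\varphi$ from Lemma~\ref{lem:infinite}, and let $S\ne\X$ be the set of minimizers of $\varphi_\emptyset$. Rescale $\varphi$ so that $\varphi_\emptyset(y)\ge\min\varphi_\emptyset+1$ for $y\notin S$. By strong connectivity, the set
\begin{equation}
E:=\{(y,x)\in G: y\notin S,\ x\in S\}
\label{eq:cut}
\end{equation}
is nonempty. Put $\psi^x:=\varphi_{x\bullet}$ for $x\in S$ and $\psi^x:=0$ otherwise. Then \eqref{eq:cert} at the empty word implies \eqref{eq:launch}, and Lemma~\ref{lem:audit} applies.

Finally, $\rho(p)<1$ for $2\le p<p^*$ by monotonicity. If $p^*<p<\infty$, then $\rho\ge1$ on $(p^*,p)$, so $\rho(p)>1$ by \eqref{eq:strict}. Together with (a) and the trivial upper bound $N$, this determines the exponent. \qed

\medskip
The proof gives more than the values. Each lower bound is attained by one design that tells all permitted lies and does not depend on the audit. Each upper bound is enforced by one audit that does not depend on the design.

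We call the game \emph{regular} if, whenever $2\le p<\infty$ and $\rho(p)>1$, conclusions (a) and (b) of Lemma~\ref{lem:audit} hold with $E=G$. In a regular game, the largest expected \emph{total} number of lies is also $N^{\gamma+o(1)}$.

\subsection{Examples}
\label{sec:examples}
We present three classes of regular games.

\paragraph{A common failure mode}
In the first class, every wrong action raises the probability of the same costly state. This class shows that forbidding a single lie is enough to produce every exponent.

\begin{theorem}
\label{thm:all}
Fix a strongly connected $G$.\\
(a) If $G$ contains every lie and $Q^Y$ is strictly positive, then $\rho(\infty)<1$ and $\gamma=1$.\\
(b) If $G$ omits some lie, then for every $\gamma_0\in[1/2,1]$ there is a regular game with strictly positive $Q^Y$ and exponent $\gamma_0$. In this game, $g$ is optimal for a stage cost $r$ with $D_N(r)=N^{\gamma_0+o(1)}$.
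\end{theorem}
\noindent{\bf Proof}.
Write $I_xf:=\sum_yf(y,x)$ for the inflow at $x$.

(a) Let $\kappa':=\min Q^Y$. At every word, route the prescribed vector $\partial f_h$ directly from its positive part to its negative part. We have $V_xf_h=(I_xf_h)(\nu-T(x,\cdot))$ for a probability vector $\nu$ with entries at least $\kappa'$. Hence
\[
I_{x'}f_{hx}=(I_xf_h)\big(T(x,x')-\nu(x')\big)^+\le(1-\kappa')\,T(x,x')\,I_xf_h .
\]
Since $|\partial f_{hx}|\le I_xf_h$, we obtain $\rho(\infty)\le1-\kappa'$.

(b) Let $(i,j)\notin G$ with $i\ne j$, and let $O:=\{x:(i,x)\in G\}$. As $i,j\notin O$, there is a strictly positive probability vector $\pi$ with $\pi(j)=1/2$ and $\pi(O)<1/4$. Let the action set be $\X$ and let $g(x)=x$. For $0<u<1/2$, put
\[
Q^Y(\cdot|y,a):=\pi+u\,\1\{a\ne y\}(\1_i-\1_j),\qquad r(x,y):=\1\{y=i\}.
\]
The policy $g$ is optimal for the cost $r$, the nominal reports are independent with law $\pi$, and $v(e)=u(\1_i-\1_j)$ for every $e$. Define
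\[
R_p:=\min_{\partial f=\1_i-\1_j}\big\|x\mapsto I_xf/\pi(x)\big\|_{L^p(\pi)} .
\]
In any cover-up, $\partial f_{hx}=u(I_xf_h)(\1_i-\1_j)$. Therefore $\|\partial f\|_{n+1,p}\ge uR_p\|\partial f\|_{n,p}$ for $n\ge1$, and also for $n=0$ when $d=\1_i-\1_j$. Equality holds if multiples of a minimizing flow are used. Thus $\rho(p)=uR_p$.

Every flow in the definition of $R_p$ sends mass at least $1$ into $O$. By the Cauchy--Schwarz inequality, $R_p\ge R_2\ge\pi(O)^{-1/2}>2$ for $p\ge2$. If $\gamma_0<1$, take $p=1/(1-\gamma_0)$ and $u=1/R_p$. Then $\rho(p)=1$, so $p^*=p$ by \eqref{eq:strict}. If $\gamma_0=1$, take $u<1/R_\infty$.

For regularity, pick $(y,x)$ in the set \eqref{eq:cut}. All traces are equal, so $\langle v(e),\varphi_x\rangle\ge1$ for every $e$. Lemma~\ref{lem:audit} therefore applies with $E=G$ and with every $\psi^{x'}$ equal to $\varphi_{x\bullet}$. Finally, a design raises the expected total cost by exactly $u\,\E^\theta L_G(N-1)$. Hence $D_N(r)=N^{\gamma_0+o(1)}$. \qed

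\paragraph{Ordered states}
Let $G=\{(y,x):|y-x|=1\}$. Think of the state as a level of wear, and suppose that the action $g(x)$ leads to more wear in the states $x\pm1$ than in the state $x$:
\begin{equation}
\sum_{z>j}v(e)(z)>0\qquad\text{for all $e\in G$ and }1\le j<k.
\label{eq:wear}
\end{equation}
This is an open condition on $Q^Y$. For $x,x'<k$, put $t(x,x'):=\sum_{z>x'}v(x+1,x)(z)$.

\begin{proposition}
\label{prop:perron}
Under \eqref{eq:wear}, the game is regular. For $1<p<\infty$, $\rho(p)^p$ is the Perron eigenvalue of the matrix
\[
\big(t(x,x')^p\,T(x,x')^{1-p}\big)_{x,x'<k}.
\]
\end{proposition}
\noindent{\bf Proof}.
Let $\Lambda$ be this eigenvalue and $\nu$ a positive right eigenvector. Every flow satisfies $\sum_{z>j}\partial f(z)=f(j+1,j)-f(j,j+1)$. By \eqref{eq:wear}, every $d$ thus has a cover-up that uses only the downward lies $(j+1,j)$ at nonempty words. For nonempty $h$, this cover-up satisfies $f_{hk}=0$ and
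\[
f_{hx}(x'+1,x')=f_h(x+1,x)\,t(x,x')\qquad(x,x'<k).
\]
Hence $a_n(p)^p\le C\Lambda^n$.

For a nonempty word $h=x_1\cdots x_n$ with all letters below $k$, put
\[
z_h:=\Lambda^{-n}\nu(x_n)\prod_{i=1}^{n-1}\Big(\frac{t(x_i,x_{i+1})}{T(x_i,x_{i+1})}\Big)^{p-1}.
\]
Put $z_h:=0$ for all other words, and let $\varphi_h(y):=\sum_{x<y}z_{hx}$. The eigenvalue equation gives $z_{hx}=\sum_{x'<k}t(x,x')z_{hxx'}$ for $x<k$. This is \eqref{eq:cert}, with equality, for the lie $(x+1,x)$. For an upward lie, the left-hand side of \eqref{eq:cert} is nonpositive, and the right-hand side is nonnegative by \eqref{eq:wear}. So $\varphi$ is a certificate.

Since $(p-1)q=p$, we have $[\varphi]_{n,q}^q\le C\Lambda^{n-nq}$, that is, $[\varphi]_{n,q}\le C\Lambda^{-n/p}$. By \eqref{eq:weak}, $\rho(p)^p\ge\Lambda$. Finally, $\varphi_\emptyset$ is strictly increasing, so $\langle v(e),\varphi_\emptyset\rangle>0$ for all $e$. When $\Lambda>1$ and $p\ge2$, Lemma~\ref{lem:audit} applies with $E=G$ and with every $\psi^x$ equal to a multiple of $\varphi$. \qed

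\medskip
For $k\ge3$, the games of Theorem~\ref{thm:all}(b) with $(i,j)=(k,1)$ satisfy \eqref{eq:wear}. The Perron eigenvalue is continuous in the kernel, so inequalities $\rho(p_0)<1<\rho(p_1)$ persist under small perturbations. Hence, for every $k\ge3$ and every nonempty open interval in $(1/2,1)$, a nonempty open set of kernels has its exponent in that interval.

\paragraph{Uncontrolled sources}
Suppose that $Q^Y(\cdot|y,a)=T(y,\cdot)$, as in remote estimation. Let $G$ consist of both orientations of the edges of a tree. The path gives the $\pm1$ lies. A \emph{side} is a component obtained by deleting one edge of the tree.

\begin{proposition}
\label{prop:tree}
If $T(y,S)\ne T(x,S)$ for every $(y,x)\in G$ and every side $S$, then the game is regular. In particular, it is regular for almost every $T$.
\end{proposition}
\noindent{\bf Proof}.
We verify the hypothesis of Lemma~\ref{lem:audit}(c) for the nonempty set $E$ in \eqref{eq:cut}. Let $(F^x)$ be balanced and vanish on $E$, and let $F:=\sum_xF^x$. Summing the balance equations gives $\partial F=(\partial F)T$. As $T$ is positive and $\partial F$ has zero sum, $\partial F=0$. On a tree this means that $F(y,x)=F(x,y)$ for every edge.

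Some edge of the tree therefore carries no flow in either direction. Let $S$ be one of its sides. If $F\ne0$, its support is a forest and has a leaf $x$ with unique neighbor $y$. Summing the balance equation for $x$ over the coordinates in $S$ gives $0=F(y,x)\big(T(y,S)-T(x,S)\big)$, a contradiction. \qed

\medskip
As an instance, consider $\pm1$ lies and
\[
T=\begin{pmatrix}0.55&0.10&0.35\\0.35&0.10&0.55\\0.55&0.10&0.35\end{pmatrix},
\]
which satisfies the hypothesis of Proposition~\ref{prop:tree}. Every trace has norm $0.2$. Route each vector $\1_i-\1_j$ along its path, which enters state $2$ at most once and at most one other state. This gives $\rho(3)^3\le0.2^3(0.1^{-2}+0.35^{-2})<1$.

On the other hand, $v(1,2)(1)=0.2$ and $v(3,2)(1)\ge0$. Every cover-up thus satisfies $\partial f_{h2}(1)\ge0.2f_h(1,2)\ge0.2\,\partial f_h(1)$. The words $22\cdots2$ alone then give $\rho(4)^4\ge0.2^4/0.1^3>1$. Both estimates persist under small changes of $T$. Every chain near $T$ therefore has $2/3\le\gamma\le3/4$.

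Regularity can fail. If the third row of $T$ is replaced by the second, the last estimate still gives $\gamma\le3/4$. But $v(2,3)=v(3,2)=0$, so Lemma~\ref{lem:attack} with $p=\infty$ lets the IM swap states $2$ and $3$ at a linear rate.

\section{Impacts of Stealthy Manipulation}
\label{sec:impact}
We now pass from counting lies to arbitrary objectives. The next result shows that when $\gamma>1/2$, it is the smallest growth exponent above the square-root law.

\begin{theorem}
\label{thm:impact}
Under Assumption~\ref{ass}, the following statements hold.\\
(a) Let $2<p\le\infty$ and $\rho(p)<1$. For every $r$, either $D_N(r)=O(\sqrt N)$, or $D_N(r)\ge cN^{1-1/p}$ for all large $N$. In particular, if $\gamma>1/2$, then either $D_N(r)=O(\sqrt N)$ or $D_N(r)\ge N^{\gamma-o(1)}$.\\
(b) Some $r$ satisfies $D_N(r)=N^{\gamma+o(1)}$.\\
(c) If the game is regular, then $D_N(r)\le N^{\gamma+o(1)}$ for every $r$.
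\end{theorem}
\noindent{\bf Proof}.
Put $\ell(y,x):=r(x,y)-r(x,x)$ and fix a stealthy design. For $h=x_1\cdots x_n$ with $n<N$, define the zero-sum vector
\[
s_h:=\PP^\theta(X_1\cdots X_n=h,\ X_{n+1}=\cdot\,)-\PP^\theta(X_1\cdots X_n=h)\,T(x_n,\cdot).
\]
The chain rule and the inequalities of Pinsker and Cauchy--Schwarz give $\sum_h|s_h|\le\sqrt{N\delta/2}$.

Since $T$ is positive, the Poisson equation $r(x,x)=\bar r+b(x)-(Tb)(x)$ has a solution with $\bar r$ constant. By telescoping,
\[
\E^\theta\sum_{n=1}^Nr(X_n,X_n)=N\bar r+\sum_h\langle s_h,b\rangle+O(1).
\]
The same identity holds under the nominal law with $s_h=0$. Therefore
\begin{equation}
\E^\theta\sum_{n=1}^Nr(X_n,Y_n)-\E\sum_{n=1}^Nr(X_n,Y_n)=\sum_{e\in G}\ell(e)\,\E^\theta L_e(N)+O(\sqrt N),
\label{eq:split}
\end{equation}
uniformly over stealthy designs. This proves (c).

For (a), we repair a stealthy design into an exact cover-up. For words $h$ of length $n<N$, put
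\[
f_h(e):=\PP^\theta\big(X_1\cdots X_n=h,\ (Y_{n+1},X_{n+1})=e\big).
\]
Put $f_h:=0$ for longer words. Let $d_\emptyset:=0$ and $d_{hx}:=V_xf_h$. For $n<N$, stagewise consistency gives
\[
\PP^\theta(X_1\cdots X_n=h,\ Y_{n+1}=\cdot\,)=\PP^\theta(X_1\cdots X_n=h)\,T(x_n,\cdot)+d_h .
\]
Hence the defect $d_h-\partial f_h$ equals $s_h$ for $n<N$. The defects at words of length $N$ have total norm at most $1$, and those at longer words vanish.

At each of the finitely many words with a defect, graft a cover-up of that defect from Lemma~\ref{lem:summable}, and add it to $f$. By linearity, the sum $f'$ is a $p$-summable cover-up of $0$. The added mass is at most $K(\sqrt{N\delta/2}+1)$, so
\[
\langle\ell,\bar f'\rangle\ge\sum_e\ell(e)\,\E^\theta L_e(N)-C\sqrt N .
\]
If $D_N(r)/\sqrt N$ is unbounded, then by \eqref{eq:split} some horizon and some design give $\langle\ell,\bar f'\rangle>0$.

Fix this $f'$. Choose $\beta$ so small that $\beta\log(1/\kappa)\le\delta$ and $K_{f'}\sqrt\beta\max|\ell|<\langle\ell,\bar f'\rangle/2$. For all large $N$, Lemma~\ref{lem:attack}(b) gives a stealthy design with $\sum_e\ell(e)\E^\theta L_e(N)\ge cN^{1-1/p}$. Since $p>2$, this dominates the error in \eqref{eq:split} and proves (a).

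For (b), we take $r$ to be the indicator of one lie. If $p^*=\infty$, any lie will do. Otherwise, as $G$ is finite, some lie belongs to the set \eqref{eq:cut} along a sequence $p\downarrow p^*$. For that lie, Lemma~\ref{lem:audit}(b) gives the upper bound and Theorem~\ref{thm:main} gives the lower bound. \qed

\medskip
In each class of Section~\ref{sec:examples}, when $\gamma>1/2$, every objective therefore has impact either $O(\sqrt N)$ or $N^{\gamma+o(1)}$.

Our audit weighs arbitrarily long strings of reports. The last result shows that the laws of strings of fixed length can miss a linear number of lies. Matching such laws has also been studied in steganography \cite{Voloshko}.

\begin{proposition}
\label{prop:window}
Suppose that $\rho(1)<1$, which holds if $\gamma>1/2$. For every $m\ge1$ there are $c_m>0$ and a design under which every $m+1$ consecutive reports have exactly their nominal joint law, while each permitted lie has probability at least $c_m$ at every stage $n\ge1$.
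\end{proposition}
\noindent{\bf Proof}.
Construct $f$ as in the proof of Theorem~\ref{thm:main}(b), with $p=1$. Define $F_n$ by \eqref{eq:F} with $\eta:=\varepsilon\kappa^{m+1}/(2|\bar f|)$. Let $H_n$ consist of the last $m$ reports up to stage $n$, or of all of them if there are fewer. Put $\hat F_n:=\E[F_n|H_n]$. Each value of $H_n$ has nominal probability at least $\kappa^m$, and $\E|F_n|\le\eta|\bar f|$. Hence $|\hat F_n|\le\varepsilon\kappa/2$, and the IM can use rule \eqref{eq:rule} with $\hat F_n$ at every stage.

We claim that $H_n$ has its nominal law and that $Y_{n+1}$ has law $T(X_n,\cdot)+\partial\hat F_n$ given $H_n$. This holds for $n=0$. If it holds for $n$, then as in Lemma~\ref{lem:attack} the pair $(H_n,X_{n+1})$ has its nominal law. Given this pair, $Y_{n+2}$ has law
\[
T(X_{n+1},\cdot)+\frac{V_{X_{n+1}}\hat F_n}{T(X_n,X_{n+1})}=T(X_{n+1},\cdot)+\E[\partial F_{n+1}|H_n,X_{n+1}],
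\]
by \eqref{eq:Frec} and the nominal Markov property. Conditioning on $H_{n+1}$ completes the induction. Finally, $\hat F_n\ge\eta f_\emptyset$. \qed

\section{Concluding Remarks}
\label{sec:conclusion}
We have replaced the stealthiness assumption of the DIMG by a statistical requirement. For finite systems with an exact sensor that satisfy Assumption~\ref{ass}, one exponent governs both the IM's best cover-up and the DM's best audit. This exponent takes every value between the square-root law and the linear law. We close with two consequences and the questions that remain.

\paragraph{Plausibility checks}
Lowering the stagewise budget $\varepsilon$ never changes $\gamma$. By Theorem~\ref{thm:all}, a check that rules out a single lie can lower it from $1$ to $1/2$. A cheap test for gross misreports can thus change the order of the DM's loss when it is combined with an audit of long memory.

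\paragraph{Foresight}
Consider an uncontrolled source with symmetric $G$, and suppose that the IM saw $Y_{n+1}$ before reporting $X_n$. At every odd stage he could apply a lazy Metropolis step along $G$ for the conditional law of $Y_n$ given its two neighbors, in the spirit of \cite{FF}. This preserves the law of the reports and tells every lie at a positive rate. For such sources, an exponent below $1$ is caused entirely by the need to report in real time.

\paragraph{Open questions}
In a game that is not regular, some objectives may grow faster than $N^{\gamma+o(1)}$, and we have not determined their rates. Noisy sensors, vanishing transition probabilities and the exact size of the factor $N^{o(1)}$ also remain open.

\end{document}
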